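# Exact Reconstruction of Meshed Reciprocal Dynamical Systems from a Single Frequency with Applications to Lossy Power Grids

Claude

*Autonomous unpublished manuscript*

*Abstract*—This article studies the passive reconstruction of networks of linear systems whose couplings are reciprocal and whose nodes are driven by uncorrelated noises of unknown spectra. Wiener filtering recovers such a network only up to spurious two hop links. The known rules for removing them restrict either the whole topology or all of the couplings. We show that a restriction at one place is enough. Suppose the topology is 2-connected and contains a small induced double loop, such as two pentagons sharing two edges, to which no other node is almost completely joined. The rest of the graph is arbitrary. Then, for almost all parameter values, no other reciprocal network with at most as many edges has the same power spectral density matrix, even at a single frequency. The topology, the couplings and the noise levels are thus determined up to a common scale. If the injections at the two ends of one line are recorded, the conclusion holds for every 2-connected graph. The results apply to meshed electric grids with unequal resistance to reactance ratios.

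## I. INTRODUCTION

Electric grids, elastic structures and thermal systems are networks in which influence runs both ways along every link. Their interconnections are often uncertain, and experiments on them are costly. One therefore wishes to infer the interconnections from fluctuations recorded in normal operation, without knowing the disturbances that cause them.

For linear systems driven by uncorrelated noises, the inverse power spectral density, or equivalently the multivariate Wiener filters, reveals the kin graph [2], [3]. In a bi-directed network this graph joins all nodes at distance one or two. Talukdar, Deka, Materassi and Salapaka [1] removed the spurious edges when the topology is a tree containing a path of length four.

Later work admits cycles under other global assumptions. The phase test of [4], [5] allows any topology but requires real couplings, as in the lossless swing equations. The guarantees of [6], [7] exclude triangles or place further conditions on the parameters. Symmetric couplings are estimated in [9], [10] with the noise covariance taken as given. Methods based on causal spectral factorization [2], [8] use the entire frequency axis together with strict causality or minimum phase assumptions. None of these determines a meshed network with arbitrary complex couplings and unknown noise from one spectral matrix. For general bi-directed networks this is impossible (Section VII).

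Here we assume reciprocity, the symmetry of the admittance matrix enjoyed by networks of resistors, inductors and capacitors. Our main contribution is to show that under reciprocity *identifiability propagates*. Once the equations of two adjacent nodes are determined, so are those of every node in the same block, however dense or irregular the block is. A small induced subgraph, which we call a seed, supplies the first two equations from passive data. Its location need not be known. The theorem covers all 2-connected graphs of bounded degree and large treewidth, and almost all graphs of any fixed edge density below one. In the latter case the kin graph is complete and says nothing about the topology.

The proof borrows ideas from rigidity theory. Comparing the tangent spaces of two realizations of the same generic data is due to Connelly [11], and was used for unknown graphs in [12]. That rigidity after deletion of a vertex gives global uniqueness is a theorem of Tanigawa for frameworks [13]. Related dimension and Jacobian arguments for statistical models appear in [14], [15], [16]. Jacobian rank alone does not give global uniqueness in dynamic networks [17]. Our propagation resembles zero forcing [18], but a determined node may have any number of undetermined neighbors.

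The results concern identifiability. They yield a consistent estimator, but not a polynomial time one.

Section II collects graph theoretic notions and Section III introduces the model. Section IV describes the information in the Wiener filters. The main theorems are proved in Section V and applied to power grids in Section VI. Section VII gives families of graphs that are covered, along with counterexamples, and Section VIII concludes.

## II. PRELIMINARIES

Graphs are simple and undirected [19]. Sets of nodes are identified with the subgraphs they induce. A path may consist of a single node, and disjoint paths have no node in common. A *hole* is a chordless cycle of length at least five. A *short cycle* has length three or four.

*Definition 1 (Block):* A block of a connected graph is a bridge or a maximal 2-connected subgraph. Given a block $D_0$, the *entrance* of any other block is its unique node nearest to $D_0$.

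*Definition 2 (Accessible graph):* A connected graph is accessible from $D_0$ if every other block has an edge at its entrance that lies on no short cycle.

A 2-connected graph is accessible from its only block, and remains so when trees are attached to its nodes.

*Definition 3 (Seed):* A seed is a 2-connected graph $F$ with marked nodes $v_1,v_2,v_3$, where $v_2$ is adjacent to $v_1$ and $v_3$ is at distance two from $v_1$, such that for each marked node $v$:

1. $v$ lies on no short cycle of $F$;
2. $F-v$ contains a hole such that no node of $F$ is adjacent to all of its nodes.

Every 2-connected graph without short cycles, other than a cycle, is a seed. Indeed, it contains two nodes joined by three internally disjoint paths, and two of these paths have length at least three. Take $v_1,v_2$ to be the first two interior nodes of one of them and $v_3$ the first interior node of the other. Two pentagons sharing two edges form a seed with seven nodes.

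*Definition 4 (Exposed seed):* Let a seed $F$ be an induced subgraph of $G$. Enlarge $F$ repeatedly by any node with at least two neighbors and two non-neighbors in the current set, and call the final set $F^+$. The seed is exposed if every node outside $F^+$ has at least two non-neighbors in $F^+$.

All the sets in this process are 2-connected. A simple sufficient condition for exposure is that every node outside $F$ have two non-neighbors in $F$.

We use Sard's theorem and two facts about semialgebraic sets [20]. Such a set $M$ is a finite union of smooth manifolds, and $\overline M\setminus M$ has smaller dimension than $M$.

## III. RECIPROCAL LINEAR DYNAMIC GRAPHS

Consider jointly wide sense stationary processes $x_1,\dots,x_n$ satisfying
$$\sum_{j=1}^n Y_{ij}(z)\,x_j=f_i,\qquad i=1,\dots,n, \tag{1}$$
where the injections $f_i$ are mutually uncorrelated and have unknown positive spectra. Dividing by $Y_{ii}$ gives a Linear Dynamic Graph (LDG) in the sense of [1], [2], with transfer functions $\mathcal H_{ij}=-Y_{ij}/Y_{ii}$.

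*Definition 5 (Reciprocal LDG):* The system (1) is reciprocal if $Y_{ij}=Y_{ji}$ for all $i,j$. Its topology $G$ joins $i\ne j$ when $Y_{ij}\neq0$.

A reciprocal LDG is bi-directed, though $\mathcal H_{ij}$ and $\mathcal H_{ji}$ generally differ. We fix one frequency $\omega$ and use only values at $z=e^{\iota\omega}$. No assumption on order or causality is needed.

*Definition 6 (Network):* A network on $G$ is a pair $\theta=(Y,W)$. Here $Y$ is an invertible complex symmetric matrix whose off-diagonal support is the edge set of $G$, and $W=\operatorname{diag}(w_i)$ with $w_i=1/\Phi_{f_i}>0$. The networks $(Y,W)$ and $(\lambda Y,|\lambda|^{-2}W)$, for $\lambda\in\mathbb C\setminus\{0\}$, are *equivalent*.

Equivalent networks give the same LDG. If $G$ has $m$ edges, its networks form an open set $\Theta_G$ in a real vector space of dimension $3n+2m$. "Almost all" refers to Lebesgue measure on this set.

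## IV. INFORMATION CONTAINED IN THE WIENER FILTERS

Let $e_i$ be the standard basis vectors and $y_i=Ye_i$. The inverse power spectral density of the states is
$$K=\bar YWY=\sum_i K_i,\qquad K_i=w_i\,\bar y_i\,y_i^{T}. \tag{2}$$
In the Wiener estimate of $x_j$ from the other states, $x_i$ has coefficient $-K_{ji}/K_{jj}$ and the error has spectrum $1/K_{jj}$. Knowing the filters and their errors is therefore the same as knowing $K$. Note that $K_{ij}=0$ when $i$ and $j$ are at distance at least three.

*Definition 7 (Rival, shared node):* A network $\theta'=(Y',W')$, on any graph with the same nodes, is a rival of $\theta$ if $K(\theta')=K(\theta)$. Node $i$ is shared if $K_i(\theta')=K_i(\theta)$.

For a rival, the matrix
$$Q=W'^{1/2}Y'Y^{-1}W^{-1/2}$$
is unitary. Up to positive factors, its $j$-th row lists the coefficients of $y_j'$ in the basis $y_1,\dots,y_n$. Node $i$ is shared exactly when row $i$ of $Q$ is supported on $\{i\}$. If all nodes are shared, then $Y'=\Lambda Y$ with $\Lambda$ diagonal. For connected $G$, symmetry makes $\Lambda$ scalar, so the two networks are equivalent.

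To differentiate (2), we treat $C=\bar Y$ as an independent symmetric matrix with columns $c_i$, so that $K=CWY$. A property is *generic* if it holds outside the zero set of a nonzero polynomial in $(Y,C,W)$. Such a polynomial cannot vanish identically on the set where $C=\bar Y$ and $W$ is real. Hence a generic property holds for almost all networks. We use without comment that, for connected $G$, generically $Y^{-1}$ has no zero entry and $K_{ij}\ne0$ for all nodes at distance at most two.

*Definition 8 (Variation):* A variation is a triple $\delta=(\delta Y,\delta C,\delta W)$ of complex matrices, with $\delta Y,\delta C$ symmetric and supported on the edges and the diagonal, and $\delta W$ diagonal. It *fixes* node $r$ if $\delta Ye_r=\delta Ce_r=0$ and $\delta w_r=0$.

Variations form the complexified tangent space of $\Theta_G$, and
$$\delta K=\delta C\,WY+C\,\delta W\,Y+CW\,\delta Y. \tag{3}$$
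The following variations exist on every graph.

- The *trivial* variations $(\alpha Y,\beta C,-(\alpha+\beta)W)$ change no $K_i$.
- The variation $\tau_j=(e_je_j^T,0,0)$ gives $\delta K=w_jc_je_j^T$, and $\delta K_i=0$ for $i\ne j$.
- The variation $\rho_j=(0,0,e_je_j^T)$ gives $\delta K=c_jy_j^T$.
- The variation $\sigma_j=(e_jy_j^T+y_je_j^T,\,0,\,-w_je_je_j^T)$ gives $\delta K=Ke_je_j^T$.

*Lemma 4.1:* Let $G$ be connected and the parameters generic.

(a) If $\delta K_i=0$ for all $i$ in a connected set $I$, then $\delta$ differs by a trivial variation from one that fixes every node of $I$.

(b) If $\delta$ fixes $r$ and $\delta K=a\,e_j^T$ for a vector $a$, then $(C^{-1}a)_r=0$.

*Proof:* (a) The equation $\delta K_i=0$ forces $\delta y_i=\alpha_iy_i$, $\delta c_i=\beta_ic_i$ and $\delta w_i=-(\alpha_i+\beta_i)w_i$. By symmetry of $\delta Y$ and $\delta C$, adjacent nodes of $I$ have the same $\alpha_i$ and $\beta_i$.

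(b) By (3), the $(r,r)$ entry of $C^{-1}\,\delta K\,Y^{-1}$ is zero. It also equals $(C^{-1}a)_r(Y^{-1})_{jr}$, and the second factor is nonzero. ∎

## V. NETWORK RECONSTRUCTION FOR RECIPROCAL LDGS WITH MESHED TOPOLOGY

*Theorem 5.1:* Let $G$ be a connected graph that has an exposed seed and is accessible from the block containing it. There is a null set $\mathcal N\subset\Theta_G$ with the following properties.

(i) If $\theta\in\Theta_G\setminus\mathcal N$, every rival of $\theta$ with at most as many edges is equivalent to $\theta$.

(ii) For every graph $G'$, with any number of edges, the networks on $G'$ that are inequivalent rivals of members of $\Theta_G\setminus\mathcal N$ form a null subset of $\Theta_{G'}$.

Part (i) says that the true network is the unique sparsest explanation of the data. Part (ii) says that denser explanations are pathological on their own graphs. No hypothesis is placed on the graph of the rival.

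If the injection $f_i$ is recorded along with the states, then regressing it on the states gives $y_i$, and hence $K_i$. Two such records replace the seed.

*Theorem 5.2:* Let $G$ be accessible from a block $D_0$, and let $i_1,i_2$ be adjacent nodes of $D_0$. Then (i) and (ii) hold for the rivals that share $i_1$ and $i_2$. In particular, this applies to every edge of every 2-connected graph.

The idea of the proofs is as follows. Changing the diagonal entry $Y'_{jj}$ of a rival changes only column $j$ of $K$, in the direction $c'_j$. The true network must be able to imitate this change. If the other columns of $K$ leave it almost no freedom, then $c'_j$ is forced. We first establish this lack of freedom.

### A. Rigidity with one column deleted

For an induced subgraph $S$, the parameters and the matrix $K$ are those of a network on $S$ alone.

*Definition 9 (Rigidity):* Let $\mathcal P$ be a set of parameters of $S$, called *frozen*, and let $v\in S$. The triple $(S,\mathcal P,v)$ is rigid if, generically, the only variation that vanishes on $\mathcal P$ and has $\delta K=0$ outside column $v$ is zero. We write $(S,\mathcal P)$ when no column is deleted.

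Rigidity is a rank condition, so it suffices to verify it at one complex parameter value.

*Lemma 5.1:* Let $h\notin S$, and let $I\subset S$ be possibly empty. Let $Z$ consist of the nodes of $S$ that lie in $I$ or are not adjacent to $h$. Suppose that $S$ contains two disjoint paths ending in $Z$, one starting at a neighbor $k$ of $h$ and one starting at $v$. If $(S,\mathcal P,v)$ is rigid, then so is $(S+h,\mathcal P',v)$, where $\mathcal P'$ adds to $\mathcal P$ the parameters $Y_{hi},C_{hi}$ with $i\in I$. When no column is deleted, only the first path is needed.

*Proof:* Use as new coordinates $s=Y[S,h]$, $t=C[S,h]$, $\beta=w_hY_{hh}$, $\gamma=w_hC_{hh}$ and $w_h$. With $Y,C,W$ denoting the parameters of $S$, the enlarged matrix has blocks
$$K[S,S]=CWY+w_h\,ts^T,\qquad K_{hh}=\beta\gamma/w_h+t^TWs,$$
$$K[h,S]^T=\gamma s+YWt,\qquad K[S,h]=\beta t+CWs. \tag{4}$$
Multiply the equation $\delta K_{hh}=0$ by $w_h^2$. The linear system for a variation is then polynomial in the coordinates, and we may test its rank at $w_h=0$.

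There the rescaled equation gives $\delta w_h=0$. Rigidity of $S$ then shows that the variation vanishes on $S$. What remains is
$$\gamma\,\delta s+\delta\gamma\,s+YW\delta t=0\quad\text{outside row }v,$$
$$\beta\,\delta t+\delta\beta\,t+CW\delta s=0, \tag{5}$$
with $\delta s$ and $\delta t$ vanishing on $Z$. It suffices to find one parameter value at which (5) has only the zero solution.

Take $W$ to be the identity, $\beta=\gamma=1$ and $s=t=e_k$. Let $Y=C$ be the adjacency matrix of the union of the two paths. Let $p_0,\dots,p_r$ be either path, with $p_r\in Z$. The rows $p_r,p_{r-1},\dots,p_1$ of (5), read in this order, show that $\delta s$ and $\delta t$ vanish on the whole path. Row $k$ now gives $\delta\beta=\delta\gamma=0$. The rows off the paths give $\delta s=\delta t=0$. ∎

*Lemma 5.2:* On a hole, generically, only trivial variations have $\delta K=0$.

*Proof:* Let $N$ be the adjacency matrix and $\mathbb I$ the identity. Take $Y=N$, $W=\mathbb I$ and $C=\mathbb I+\varepsilon N$. For $\varepsilon\ne0$ make the invertible substitution
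$$\delta W=2\Delta/\varepsilon,\qquad \delta C=X-\tfrac12(C\,\delta W+\delta W\,C),$$
where $\Delta$ is diagonal and $X$ is symmetric and supported on the edges and the diagonal. Then
$$\delta K=(\mathbb I+\varepsilon N)\,\delta Y+\Xi N,\qquad \Xi=X+N\Delta-\Delta N.$$
Consider the kernel of this expression at $\varepsilon=0$, where $\delta Y=-\Xi N$. For consecutive nodes $i,k,j$, the $(i,j)$ entry gives $\Xi_{ik}=0$. So $\Xi$ is diagonal. Its skew part $N\Delta-\Delta N$ vanishes, so $\Delta$ is scalar. Symmetry of $\delta Y$ makes $\Xi=X$ scalar.

The kernel thus has dimension two at $\varepsilon=0$, and at most two for small $\varepsilon\neq0$. The generic kernel therefore has dimension at most two, and it contains the trivial variations. ∎

*Lemma 5.3:* Let $F$ be an exposed seed of a connected graph $G$. Generically the following hold.

(a) Only trivial variations on $G$ have $\delta K=0$.

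(b) Let $v$ be a marked node and $U$ the component of $G-v$ containing $F-v$. The variations on $U+v$ with $\delta K=0$ outside column $v$ are spanned by $\tau_v$, $\sigma_v$ and the trivial ones.

*Proof:* Fix a marked node $v$, the hole of Definition 3, and a node $o$ on the hole. By Lemma 5.2 the hole is rigid with $\mathcal P_0=\{Y_{oo},C_{oo}\}$ frozen. By Lemma 5.1, this persists when we add to a connected graph a node with both a neighbor and a non-neighbor in it. We can grow in this way from the hole to $F-v$, then to $F$, to $F^+$ and to $G$. This proves (a), and shows that $(F-v,\mathcal P_0)$ is rigid.

For (b), let $k_0$ be a neighbor of $v$ in $F$ and put $\mathcal P=\mathcal P_0\cup\{Y_{vv},Y_{vk_0}\}$. The four variations named in (b) have linearly independent restrictions to $\mathcal P$. So it suffices to show that $(U+v,\mathcal P,v)$ is rigid.

We begin with $(F,\mathcal P,v)$. Use (4) with $S=F-v$ and $h=v$. Only $K[S,S]$ and $K[v,S]$ are retained. They are polynomial in $w_v$, so we may set $w_v=0$ and keep the other coordinates generic.

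Two neighbors $k,k'$ of $v$ are at distance at least three in $S$, since $v$ lies on no short cycle of $F$. The $(k,k')$ entry therefore gives $\delta w_v=0$. Rigidity of $S$ makes the variation vanish on $S$, leaving
$$\gamma\,\delta s+\delta\gamma\,s+YW\delta t=0.$$
Each neighbor $k$ of $v$ has another neighbor $z_k$ in $F$. The node $z_k$ is adjacent neither to $v$ nor to any other neighbor of $v$ in $F$, so row $z_k$ gives $\delta t_k=0$. As $\delta s_{k_0}=0$, we then get $\delta\gamma=0$ and $\delta s=0$.

Now add the nodes of $F^+$ in the order of Definition 4, and then the rest of $U$, keeping $S-v$ connected. Each new node $h$ has a neighbor $k\in S-v$. It also has two non-neighbors in a 2-connected set $S_0$ with $v\in S_0\subset S$: take $S_0=S$ in the first phase and $S_0=F^+$ in the second.

No single node $z$ separates $\{v,k\}$ from the non-neighbors of $h$. For $z\ne v$ this follows from the connectedness of $S_0-z$, and for $z=v$ from that of $S-v$. Menger's theorem provides the two paths required by Lemma 5.1, with $I$ empty. ∎

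*Definition 10 (Step):* Let $I$ be a connected set, $u\notin I$ a node adjacent to $I$, and $U$ the component of $G-u$ containing $I$. Freeze $Y_{uu}$ and all parameters $Y_{ij},C_{ij},w_i$ with $i\in I$. The pair $(I,u)$ is a step if $U+u$ is then rigid with column $u$ deleted.

*Lemma 5.4:*

(a) If the edge $iu$ lies on no short cycle, then $(\{i\},u)$ is a step.

(b) If $I$ is a connected proper subset of a block $D$ and $|I|\ge2$, then $(I,u)$ is a step for some $u\in D\setminus I$.

*Proof:* If $u$ is adjacent to $i\in I$, the graph $I+u$ is rigid with these parameters frozen and column $u$ deleted. Its only free parameters are $w_u$ and $C_{uu}$, and
$$\delta K_{ii}=C_{iu}Y_{ui}\,\delta w_u,\qquad \delta K_{ui}=Y_{ui}\,\delta(C_{uu}w_u).$$
We add the other nodes of $U$ by Lemma 5.1, keeping $S-u$ connected. If the new node $h$ is not adjacent to $u$, use the one-node path $u$ and a path in $S-u$ from a neighbor of $h$ to $I$. Only the neighbors of $u$ need further care.

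(a) Let $h$ be adjacent to $u$, and take a path in $S-u$ from a neighbor of $h$ to $i$. As $iu$ is on no short cycle, $h$ is adjacent neither to $i$ nor to the node preceding $i$ on this path. Stop the path at that node, and use the edge $ui$ as the second path.

(b) For an edge $iu$ of $D$ with $i\in I$ and $u\notin I$, let $T(i,u)$ be the set of nodes of $D-\{i,u\}$ that have no path to $I-i$ in that graph. Choose the edge so that $T=T(i,u)$ is as small as possible.

Suppose $T$ is not empty. Since $D-u$ is connected, some $u'\in T$ is adjacent to $i$. Every node of $D-i$ outside $T$ reaches $I-i$ without meeting $T$ or $i$. This includes $u$, because $D-i$ is connected and $u$ is the only exit from $T$ in it. Hence $T(i,u')\subset T-u'$, a contradiction.

So $T$ is empty. Add the remaining nodes of $D$ first, in order of distance from $I-i$ in $D-\{i,u\}$. Each has a neighbor already joined to $I-i$ by a path avoiding $i$ and $u$, and the edge $ui$ is the second path. The nodes of $U$ outside $D$ are not adjacent to $u$, since $D$ is a block. ∎

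### B. From rigidity to shared nodes

Call $\theta\in\Theta_G$ *regular* if it avoids the zero sets of the finitely many polynomials that express the generic properties used in Sections IV and V. The regular networks form an open semialgebraic set of full measure.

*Definition 11 (Rival family):* A rival family is a smooth manifold $\Omega\subset\Theta_G\times\Theta_{G'}$ of pairs $(\theta,\theta')$, with $\theta$ regular and $\theta'$ a rival of $\theta$, having the following property. At each point, every variation of $\theta'$ is, up to a trivial one, the second component of a complexified tangent vector of $\Omega$. The first component of that vector is called a *lift*.

A variation and its lift have the same $\delta K$. They also have the same $\delta K_i$ for any node $i$ that is shared throughout $\Omega$. Lifting $\rho_j$ shows that $c_j'y_j'^T$ is of the form (3) on $G$. Hence:

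$$\text{any two nodes in the support of }y'_j\text{ are at distance at most two in }G. \tag{6}$$

*Lemma 5.5:* Let $(I,u)$ be a step. If the nodes of $I$ are shared throughout a rival family, then so is $u$.

*Proof:* Let $U$ be as in Definition 10, and let $P$ be the set of nodes outside $U+u$. The submatrix of $K$ on $U+u$ differs from the matrix of the network restricted to $U+u$ only in the entry $(u,u)$.

Take $j\in P+u$, and let $\delta$ be a lift of $\tau_j/w_j'$. Then $\delta K=c_j'e_j^T$ and $\delta K_i=0$ for $i\in I$. By Lemma 4.1(a) we may assume that $\delta$ fixes $I$. Its restriction to $U+u$ has $\delta K=0$ outside column $u$, and so is a multiple of $\tau_u$. Thus $\delta$ fixes all of $U$. By Lemma 4.1(b),
$$Q_{jr}=0\qquad(j\in P+u,\ r\in U).$$

Let $i\in I$ be adjacent to $u$, and let $p\in P$. Since $i$ is shared and $Y'$ is symmetric, $Y'_{pi}=Y'_{ip}=0$. Among the vectors $y_l$ with $l\in P+u$, only $y_u$ has a nonzero $i$-th entry. Hence $Q_{pu}=0$.

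The rows of the unitary matrix $Q$ indexed by $P$ are therefore supported on $P$. So row $u$ vanishes on $P$ as well as on $U$. ∎

*Lemma 5.6:* If $G$ has an exposed seed, its marked nodes $v_1,v_2$ are shared throughout every rival family.

*Proof:* Let $v$ be a marked node, $U$ as in Lemma 5.3(b), and $P$ the set of nodes outside $U+v$. Let $A$ be the set of neighbors of $v$ in $U$, and $A'=U\setminus A$.

*Step 1: the form of the rival's columns.* For $j\in P+v$, take a lift with $\delta K=c'_je_j^T$. As in Lemma 5.5, its restriction to $U+v$ has $\delta K=0$ outside column $v$. By Lemma 5.3(b), subtracting a trivial variation and a multiple $\mu_j\sigma_v$ leaves a variation that fixes $U$, with
$$\delta K=c'_je_j^T-\mu_jKe_ve_v^T.$$
Choose $r\in U$ at distance two from $v$. The entry $K_{rv}$ is nonzero and depends only on the terms $K_l$ with $l\in U$, so $\delta K_{rv}=0$. This gives $\mu_p=0$ for $p\in P$. Lemma 4.1(b) now yields
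$$c'_p\in L\quad(p\in P),\qquad c'_v\in\mu_vKe_v+L, \tag{7}$$
where $L=\operatorname{span}\{c_l:l\in P+v\}$.

*Step 2: $Q_{pv}=0$ for every $p\in P$.* Otherwise, by (7), some $y'_p$ is nonzero at every node of $A$. Then for $k\in A$ the support of $y'_k$ contains $p$, and by (6) it misses $A'$. By symmetry, $y'_r$ vanishes on $A$ for $r\in A'$. By (7), the vectors $y'_l$ with $l\in P$ vanish on $A'$.

Thus only the term $K_v(\theta')$ contributes to $K[A,A']$, which must have rank at most one. But the seed contains two disjoint edges $kz_k$ between $A$ and $A'$. Taking $C$ and $W$ to be the identity shows that $K[A,A']$ generically has rank at least two, a contradiction.

The rows of $Q$ indexed by $P$ are thus supported on $P$. By (7) and unitarity, $v$ is shared whenever $\mu_v=0$.

*Step 3: if $P$ is not empty, then $\mu_v=0$.* We have $K_{pv}\neq0$ for some $p\in P$, so the rival has an edge leaving $P$. By Step 2 this edge ends at $v$. Then (6) shows that $c'_v$ vanishes at the node $r$ of Step 1. By (7), that entry is $\mu_vK_{rv}$.

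*Step 4: comparing the marked nodes.* Write $\mu_1,\mu_2,\mu_3$ for the coefficients $\mu_v$ at $v_1,v_2,v_3$. Since $v_1$ and $v_3$ are at distance two, (7) and the symmetry of $C'$ give
$$\mu_1K_{v_3v_1}=\mu_3K_{v_1v_3}.$$
Suppose $\mu_1\ne0$. Then $\mu_3\ne0$, and by Step 3 the set $P$ is empty at both nodes. The matrices $C^*K^{-1}C=W^{-1}$ and $C'^*K^{-1}C'=W'^{-1}$ are diagonal, and $C_{v_1v_3}=0$. So (7) gives
$$0=c_{v_3}'^*K^{-1}c'_{v_1}=\bar\mu_3\,\mu_1K_{v_3v_1},$$
a contradiction. Hence $\mu_1=0$ and $v_1$ is shared.

At $v_2$, either Step 3 applies or $P$ is empty. In the latter case, since $c'_{v_1}$ is proportional to $c_{v_1}$,
$$0=c_{v_1}^*K^{-1}c'_{v_2}=\mu_2\,Y_{v_1v_2}.$$
In both cases $\mu_2=0$, and $v_2$ is shared. ∎

### C. Exact reconstruction

*Proof of Theorem 5.1:* First we show that every rival family consists of equivalent pairs. By Lemma 5.6, two adjacent nodes of the seed's block $D_0$ are shared. Repeated use of Lemmas 5.4(b) and 5.5 shows that all of $D_0$ is shared.

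Take the other blocks in order away from $D_0$. The entrance of the next block is shared. By accessibility and Lemmas 5.4(a) and 5.5, so is a neighbor of the entrance in that block, and then so is the whole block. Hence every node is shared, and the networks are equivalent.

Fix a graph $G'$ with $m'$ edges. Let $\mathcal Z\subset\Theta_G\times\Theta_{G'}$ be the set of pairs in which $\theta$ is regular and $\theta'$ is an inequivalent rival. This set is semialgebraic, hence a finite union of smooth manifolds. We have just shown that it contains no nonempty rival family.

Suppose the projection of $\mathcal Z$ to $\Theta_{G'}$ has positive measure. By Sard's theorem, that projection is a submersion on an open part of one of the manifolds. This part is a rival family, which is impossible. This proves (ii).

Now let $m'\le m$, and suppose the projection of $\mathcal Z$ to $\Theta_G$ has positive measure. It is then a submersion on some manifold $\Omega\subset\mathcal Z$. By Lemma 5.3(a), the differential of $K$ has rank $3n+2m-2$ on $\Omega$. On $\Omega$, however, $K$ is a function of $\theta'$, whose variations modulo trivial ones have dimension
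$$3n+2m'-2\le3n+2m-2.$$
So the second components of tangent vectors of $\Omega$ exhaust these variations. Thus $\Omega$ is a rival family, which is again impossible.

Let $\mathcal N$ consist of the non-regular networks and these finitely many null projections. This proves (i). ∎

*Proof of Theorem 5.2:* Include in the definition of $\mathcal Z$ the condition that $i_1,i_2$ be shared. This replaces Lemma 5.6.

In the rank argument, use the map $(K,K_{i_1})$ in place of $K$. By Lemma 4.1(a), a variation in the kernel of its differential fixes $i_1$, up to a trivial variation. Start from the single node $i_1$ with its parameters frozen, and add the other nodes in a connected order. Lemma 5.1, with $I=\{i_1\}$ and no column deleted, shows that the variation is zero. The rest of the proof is unchanged. ∎

These theorems justify the following estimator.

---

**Algorithm 1** Sparsest reciprocal fit

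**Input:** An estimate $\hat K$ of the inverse spectrum at one frequency, and a tolerance $\epsilon$
**Output:** A topology $\hat G$

1: **for** $m'=0,1,\dots,\binom n2$ **do**
2: &emsp;**for all** graphs $G'$ with $m'$ edges **do**
3: &emsp;&emsp;**if** $\inf_{\theta'\in\Theta_{G'}}\|K(\theta')-\hat K\|\le\epsilon$ **then return** $G'$
4: &emsp;**end for**
5: **end for**

---

*Corollary 5.1:* Let $G$ be as in Theorem 5.1. For almost every $\theta\in\Theta_G$ there is $\epsilon_0>0$ such that Algorithm 1 returns $G$ whenever $\|\hat K-K\|\le\epsilon<\epsilon_0$.

*Proof:* Let $G'\ne G$ have at most $m$ edges, and put $M=K(\Theta_{G'})$. By Theorem 5.1, $K(\theta)\notin M$ for almost all $\theta$. The set $\overline M\setminus M$ has dimension less than $3n+2m-2$, so by Lemma 5.3(a) its preimage in $\Theta_G$ is null. Hence, for almost all $\theta$, the matrix $K(\theta)$ has positive distance from each of the finitely many sets $M$. Take $\epsilon_0$ to be half the least of these distances. ∎

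## VI. APPLICATIONS IN POWER SYSTEMS

Let $x_i$ be the voltage fluctuation at bus $i$ and $f_i$ the fluctuation of the injected current, assumed uncorrelated across buses. Kirchhoff's laws give (1), with
$$Y_{ij}=-\frac1{r_{ij}+\iota\chi_{ij}},\qquad Y_{ii}=Y_i^{\rm sh}-\sum_{j\ne i}Y_{ij}.$$
Here $r_{ij}$ and $\chi_{ij}$ are the resistance and reactance of a line at the chosen frequency, and $Y_i^{\rm sh}$ is the shunt admittance of bus $i$. The same equations describe the Hermitian covariance of voltage phasors at the nominal frequency.

These parameters range over an open subset of $\Theta_G$, so Theorems 5.1 and 5.2 hold for almost all of their values. Neither the ratios $r_{ij}/\chi_{ij}$ nor the injection variances need to be known or equal. A meshed core with radial feeders attached is accessible.

Shunts are often neglected in distribution studies. If the reference bus is connected to bus 1 only, the reduced matrix then satisfies $Y\mathbf 1\in\mathbb Ce_1$. Call such networks *shunt free*. They form a null subset of $\Theta_G$, but the result persists.

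*Corollary 6.1:* For $G$ as in Theorem 5.1, conclusion (i) holds for almost all shunt free networks.

*Proof:* For an invertible diagonal $\Lambda$, the map $(Y,W)\mapsto(\Lambda Y\Lambda,|\Lambda|^{-2}W)$ preserves topologies and sends $K$ to $\bar\Lambda K\Lambda$. The semialgebraic set on which (i) fails is therefore invariant under these maps. Choosing $\Lambda=\operatorname{diag}(Y^{-1}e_1)$ makes a generic network shunt free.

So the map taking $\Lambda$ and a shunt free network to the transformed network is dominant, and is a submersion on a dense open set. If (i) failed on an open set of shunt free networks, it would fail on an open subset of $\Theta_G$. ∎

*Remark 1:* The lossless swing equations have real couplings. They also form a null subset, and we make no claim about it. That is the case settled by the phase test of [4], [5].

## VII. RESULTS

*Corollary 7.1:* The hypotheses of Theorem 5.1 hold for:

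(a) every connected graph without short cycles that has a block other than a bridge or a cycle;

(b) every graph obtained by joining an arbitrary 2-connected graph to the seven-node seed by two disjoint edges;

(c) every 2-connected graph with maximum degree at most $d$ and treewidth at least a constant depending only on $d$;

(d) the random graph $G(n,p)$, with probability tending to one, for any fixed $0<p<1$.

They continue to hold when trees are attached to these graphs.

*Proof:* In (a) the block is a seed, and accessibility is automatic. In (a) and (b), each node outside the seed has at most one neighbor in it, so the seed is exposed.

For (c) we use Korhonen's theorem [21]. For all $d$ and $k$, a graph with maximum degree at most $d$ and sufficiently large treewidth has an induced subgraph that is a subdivision of the $k\times k$ wall or the line graph of one. For large $k$, we obtain an induced subgraph consisting of three long paths joining two nodes or two triangles. This is a seed, with three consecutive interior nodes of one path marked. It is exposed once it has at least $d+2$ nodes.

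For (d), with probability tending to one the first half of the nodes contains an induced seven-node seed $F$. A positive fraction of the second half have two neighbors and two non-neighbors in $F$. Call this set $S$. The edges between $S$ and the nodes outside $F\cup S$ have not yet been examined. With probability tending to one, each such node has two neighbors and two non-neighbors in $S$. Then $F^+$ is the whole graph, which is therefore 2-connected.

Attaching trees adds only bridges, and nodes with at most one neighbor in $F^+$. ∎

Part (a) includes the Petersen graph, whose kin graph is complete. Part (b) shows that nothing is required of a 2-connected network away from its seed. The following examples show why hypotheses are needed.

*Example 1 (Reciprocity):* Take a 2-connected graph with an exposed seed, and add a cycle $1-2-3-4-1$ of new nodes, each joined to the same two old nodes. Theorem 5.1 applies to the new graph. Now consider a general bi-directed LDG on it, at the given frequency. Exchange equations 1 and 4, exchange equations 2 and 3, and normalize each equation by its new diagonal coefficient. The result is a bi-directed LDG with the same spectrum and the same number of edges, in which the cycle is $1-3-2-4-1$. Without reciprocity, the topology is ambiguous for all parameter values.

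*Example 2 (Exposure):* If at most $n-2$ pairs of nodes are non-adjacent, then $3n+2m-2>n^2$. The Hermitian matrix $K$ has only $n^2$ real coordinates, so almost every network has a continuum of inequivalent rivals on the same graph. This happens for the seven-node seed together with eight nodes adjacent to all others.

*Example 3 (Accessibility):* Suppose $\{i,a,b\}$ is a triangle in which $a$ and $b$ have degree two. Put $M=W^{1/2}Y$. Replace its rows $M_a,M_b$ by
$$M'_a=\alpha M_a+\beta M_b,\qquad M'_b=-\bar\beta M_a+\bar\alpha M_b,$$
where $|\alpha|^2+|\beta|^2=1$. This preserves $K=M^*M$. The new matrix can be made symmetric by scaling its rows when
$$g=M_{ia}M'_{ab}M'_{bi}-M_{ib}M'_{ba}M'_{ai}$$
vanishes and its factors do not.

The function $g$ is sesquilinear in $(\alpha,\beta)$, so it is an affine function on the sphere $\mathbb{CP}^1\subset\mathbb R^3$. It vanishes at $\beta=0$. Its linear part there is $q_1\beta-q_2\bar\beta$, where
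$$q_1=M_{bi}(M_{ia}M_{bb}-M_{ib}M_{ba}),\qquad q_2=M_{ai}(M_{ia}M_{ab}-M_{ib}M_{aa}).$$
For almost all networks $|q_1|\ne|q_2|$. The line $g=0$ then crosses the sphere transversally and meets it at a second point.

No factor vanishes at that point. Otherwise both products would vanish, and two of the three nonzero columns of the block formed by $M_a,M_b$ would be parallel or orthogonal, which almost never happens. So there is an inequivalent rival on the same graph that shares every node except $a$ and $b$. Accessibility therefore cannot be dropped. Applied to the triangle itself, the example also shows that one recorded injection cannot replace the two in Theorem 5.2.

## VIII. CONCLUSIONS

In a reciprocal network, exact reconstruction does not require global sparsity or the absence of short cycles. One exposed seed, or one line with the injections at both ends recorded, makes an entire 2-connected network and its radial feeders generically identifiable from the spectrum at a single frequency. The couplings and noise levels are recovered along with the topology.

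Two questions remain open. Algorithm 1 is an exhaustive search, and we do not know whether dense networks can be reconstructed in polynomial time or from polynomially many samples. In Example 3 the parameters are ambiguous but the topology is unchanged, and we do not know whether accessibility is needed when only the topology is sought.
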